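\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dist}{\operatorname{dist}_{\mathcal{X}^*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short convergence proof for RIM-PS]{A short convergence proof for the randomized iterative method with Polyak step-size for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Zhang, Han, and Xie recently bounded the expected one-step error of a randomized iterative method with Polyak step-size for solvable generalized absolute value equations $Ax-B|x|=b$ in $n$ unknowns. The sketching matrices $S$ come from a finite set, and each $A^\top S$ has full column rank. We give a short proof of their bound, with the same constants and the same range of parameters. The proof completes one square and applies Young's inequality once. It needs no partition of the sampling space and no case distinction on the relaxation parameter. The convergence factor is stated with the $n$-th singular value of a weighted copy of $A$. This equals the smallest nonzero singular value, used in the original statement, when $A$ has full column rank. Two examples show that the version with the smallest nonzero singular value can fail otherwise.
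\end{abstract}

\maketitle

{\let\thefootnote\relax
\footnotetext{Key words: absolute value equations, randomized iterative method, Polyak step-size, linear convergence}
\footnotetext{Mathematics subject classification (2020): 15A06, 68W20, 90C30, 90C33}}

\section{Introduction}

Given $A,B\in\R^{m\times n}$ and $b\in\R^m$, the generalized absolute value equation (GAVE) asks for a vector $x\in\R^n$ with
\begin{equation}\label{gave}
Ax-B|x|=b,
\end{equation}
where the absolute value is taken entrywise. Much of the interest in \eqref{gave} comes from its link with the linear complementarity problem~\cite{MM,Rohn}. Solvers that allow $m\ne n$ include successive linearization~\cite{Man}, alternating projections~\cite{ACT}, and the randomized iterative method (RIM) of Xie, Qi, and Han~\cite{XQH}. Each step of RIM moves along a stochastic gradient built from a random sketch of the residual.

The step-size of Polyak~\cite{Polyak} and its stochastic version~\cite{LVLL} give an adaptive way to choose the length of such a step. For consistent linear systems, rules of this kind were analyzed by Necoara~\cite{Necoara} and by Zeng, Han, Su, and Xie~\cite{ZHSX1}. The latter authors also treated least-squares problems~\cite{ZHSX2}. Chen, Zhang, Han, and Xie~\cite{CZHX} combined the rule with RIM and called the resulting method RIM-PS. Their main result, \cite[Theorem 3.2]{CZHX}, bounds the factor by which one step changes the expected squared distance to the solution set. Its constants already appear in \cite[Section 3.1]{ZHSX2}.

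The proof in \cite{CZHX}, which is the only one we know, divides the sampling space according to whether the sketched residual vanishes. It estimates that residual both from above and from below, and it treats two ranges of the relaxation parameter separately. The conditional expectations over the two parts of the sampling space are then recombined by means of an inequality between the constants.

In this paper, we show that these steps can be dropped. Completing a square turns one iteration of RIM-PS into a linear combination of two sketched vectors, and Young's inequality for this combination gives exactly the constants of \cite{CZHX}. The resulting estimate holds for every individual sketch, so a single average finishes the proof. The same calculation gives the best convergence factor in closed form. We use no external result beyond elementary linear algebra.

One point in the statement needs care. The factor in \cite{CZHX} contains a smallest \emph{nonzero} singular value. We prove that statement when $A$ has full column rank or $B=0$, and we show that it is false in general otherwise. With the $n$-th singular value in its place, as in \cite{XQH}, we prove it for every rank.

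Section~\ref{sec:prelim} fixes the notation and recalls the method. Section~\ref{sec:conv} contains the proof and the analysis of the convergence factor. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:concl} concludes.

\section{Basic notations and preliminaries}\label{sec:prelim}

\subsection{Basic notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix. For a matrix $M$ with $n$ columns, $\sigma_n(M):=\min_{\|y\|=1}\|My\|$, while $\sigma_{\min}(M)$ is its smallest nonzero singular value. The solution set of \eqref{gave} is $\mathcal{X}^*$, and $\dist(x)$ is the Euclidean distance from $x$ to this closed set.

\subsection{RIM with Polyak step-size}
Fix a starting point $x^0\in\R^n$, a relaxation parameter $\zeta\in(0,2)$, and a distribution $\mathcal{D}$ on matrices with $m$ rows. At iteration $k$, RIM-PS \cite[Algorithm 1]{CZHX} draws $S_k$ from $\mathcal{D}$, independently of the past, and forms the sketched residual $s_k:=S_k^\top(Ax^k-B|x^k|-b)$. It sets $x^{k+1}=x^k$ if $s_k=0$, and otherwise
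\begin{equation}\label{step}
x^{k+1}=x^k-(2-\zeta)L_{\mathrm{adap}}^{(k)}A^\top S_ks_k,
\qquad
L_{\mathrm{adap}}^{(k)}:=\frac{\|s_k\|^2}{\|A^\top S_ks_k\|^2}.
\end{equation}

\subsection{The assumption on the sketches}
Our hypothesis is \cite[Assumption 2.1]{CZHX}.

\begin{assumption}\label{ass}
The distribution $\mathcal{D}$ has finite support, $\E[SS^\top]$ is positive definite, and $A^\top S$ has full column rank for each $S$ in the support.
\end{assumption}

Define
\[
H:=\E\left[\frac{SS^\top}{\|A^\top S\|^2}\right],
\qquad
\Lambda_{\min}:=\min_{S\in\mathcal{D}}\frac{\lambda_{\min}(S^\top AA^\top S)}{\|A^\top S\|^2}\in(0,1].
\]
The matrix $H$ is positive definite, since it is a combination of the same matrices as $\E[SS^\top]$ with other positive weights. By the definition of $\Lambda_{\min}$,
\begin{equation}\label{rayleigh}
\Lambda_{\min}\|A^\top S\|^2\|s\|^2\le\|A^\top Ss\|^2\le\|A^\top S\|^2\|s\|^2
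\quad\text{for all } S\in\mathcal{D}\text{ and all } s.
\end{equation}
In particular, the step \eqref{step} is well defined.

\begin{remark}\label{rem:conv}
Our notation differs from that of \cite{CZHX} in two places.
\begin{enumerate}[label=(\roman*)]
\item There, $\Lambda_{\min}$ is defined with $\lambda_{\min}(A^\top SS^\top A)$ and is asserted to be positive. This $n\times n$ matrix is singular whenever $S$ has fewer than $n$ columns. So $\lambda_{\min}$ must be read there as the smallest nonzero eigenvalue, which is the convention of \cite{ZHSX2}. This gives our $\Lambda_{\min}$, because $A^\top SS^\top A$ and $S^\top AA^\top S$ have the same nonzero eigenvalues.
\item The factor in \cite{CZHX} contains $\sigma_{\min}(H^{\frac12}A)$, where we write $\sigma_n(H^{\frac12}A)$. The two agree if $A$ has full column rank. This covers every instance in which the literal definition of $\Lambda_{\min}$ in \cite{CZHX} gives a positive number. For other $A$, see Remark~\ref{rem:B0} and Section~\ref{sec:ex}.
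\end{enumerate}
\end{remark}

\section{Convergence analysis of RIM-PS}\label{sec:conv}

Put $\tau:=2-\zeta$ and $\delta:=|1-\zeta|=|1-\tau|$, so that $\delta^2=1-\tau\zeta$. For $\epsilon>0$, let
\begin{equation}\label{cd}
c_{\zeta,\epsilon}:=\tau(\zeta-\delta\epsilon)=1-\delta^2-\tau\delta\epsilon,
\qquad
d_{\zeta,\epsilon}:=\tau^2+\tau\delta\epsilon^{-1}.
\end{equation}
We call $\epsilon$ \emph{admissible} if $\delta\epsilon<\zeta$, that is, if $c_{\zeta,\epsilon}>0$. Substituting $\delta=1-\zeta$, $\delta=0$, and $\delta=\zeta-1$ gives the three branches of \cite[(12) and (13)]{CZHX}, together with the ranges of $\epsilon$ required there.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{CZHX}}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\mathcal{X}^*\neq\emptyset$. Let $\zeta\in(0,2)$ and let $\epsilon$ be admissible. Then the iterates of RIM-PS satisfy
\[
\E\left[\dist^2(x^{k+1})\right]\le r\,\E\left[\dist^2(x^k)\right],
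\qquad
r:=1-c_{\zeta,\epsilon}\,\sigma_n^2(H^{\frac12}A)+\frac{d_{\zeta,\epsilon}}{\Lambda_{\min}}\|H^{\frac12}B\|^2 .
\]
\end{theorem}

\begin{proof}
Condition on $x^k$ and abbreviate $S_k,s_k,c_{\zeta,\epsilon},d_{\zeta,\epsilon}$ to $S,s,c,d$. Choose a point $x^*\in\mathcal{X}^*$ nearest to $x^k$, and set
\[
y:=x^k-x^*,\qquad w:=|x^k|-|x^*|,\qquad u:=S^\top Ay,\qquad v:=S^\top Bw .
\]
Then $s=u-v$ and $\|w\|\le\|y\|=\dist(x^k)$. We can write $x^{k+1}=x^k-\tau LA^\top Ss$, where
\begin{equation}\label{L}
L\|A^\top Ss\|^2=\|s\|^2
\qquad\text{and}\qquad
1\le L\|A^\top S\|^2\le\Lambda_{\min}^{-1}.
\end{equation}
Indeed, take $L=L_{\mathrm{adap}}^{(k)}$ and use \eqref{rayleigh} if $s\neq0$, and take $L=\|A^\top S\|^{-2}$ if $s=0$.

Since $\langle y,A^\top Ss\rangle=\langle u,s\rangle$, completing the square gives
\begin{equation}\label{key}
\|x^{k+1}-x^*\|^2-\|y\|^2
=L\left(\tau^2\|s\|^2-2\tau\langle u,s\rangle\right)
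=L\left(\|(1-\tau)u+\tau v\|^2-\|u\|^2\right).
\end{equation}
By Young's inequality $2|\langle u,v\rangle|\le\epsilon\|u\|^2+\epsilon^{-1}\|v\|^2$ and \eqref{cd},
\[
\|(1-\tau)u+\tau v\|^2\le(1-c)\|u\|^2+d\|v\|^2 .
\]
As $c,d>0$, the bounds on $L$ in \eqref{L} now show that, for every $S$,
\begin{equation}\label{path}
\dist^2(x^{k+1})\le\|x^{k+1}-x^*\|^2
\le\|y\|^2-c\,\frac{\|S^\top Ay\|^2}{\|A^\top S\|^2}+\frac{d}{\Lambda_{\min}}\,\frac{\|S^\top Bw\|^2}{\|A^\top S\|^2}.
\end{equation}
The vectors $y$ and $w$ do not depend on $S$, so averaging over $S$ yields
\begin{equation}\label{last}
\E\left[\dist^2(x^{k+1})\mid x^k\right]
\le\|y\|^2-c\|H^{\frac12}Ay\|^2+\frac{d}{\Lambda_{\min}}\|H^{\frac12}Bw\|^2
\le r\|y\|^2 .
\end{equation}
Taking expectations finishes the proof.
\end{proof}

\begin{remark}
Expanding the squared error, using Young's inequality, and bounding $L_{\mathrm{adap}}^{(k)}$ on both sides are all ingredients of \cite{CZHX}. That the step-size is arbitrary when the sketched residual vanishes was noted in \cite[Section 3]{ZHSX1} and \cite[Section 3]{ZHSX2}. Those papers set it to zero, as does \cite{CZHX}.

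The simplification comes from two choices. First, \eqref{key} regroups the expansion of \cite{CZHX} so that the only square to be estimated has the positive coefficient $L$ for every $\zeta$. One upper bound therefore replaces the two opposite bounds and the case distinction on $\zeta$. Second, a \emph{positive} $L$ is assigned to the idle steps, so \eqref{path} holds on the whole sampling space. This removes the partition, the correction terms that it creates, and the comparison of $c_{\zeta,\epsilon}$ with $d_{\zeta,\epsilon}$.
\end{remark}

\begin{remark}\label{rem:B0}
The number $\sigma_n(H^{\frac12}A)$ is used only in the last inequality of \eqref{last}. It may be replaced by $\sigma_{\min}(H^{\frac12}A)$ whenever the errors $y$ lie in $\operatorname{Range}(A^\top)=\operatorname{Range}(A^\top H^{\frac12})$. This holds if $A$ has full column rank. It also holds for any rank if $B=0$, because $\mathcal{X}^*$ is then a translate of the null space of $A$.
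\end{remark}

Theorem~\ref{thm:main} gives linear convergence when $r<1$. In \cite[Theorem 3.3]{CZHX}, this inequality is solved for $\zeta$ with $\epsilon$ fixed, which leads to four cases. Since $\epsilon$ does not occur in the algorithm, it can instead be eliminated.

\begin{theorem}\label{thm:factor}
Suppose that Assumption~\ref{ass} holds, $\mathcal{X}^*\neq\emptyset$, and $\zeta\in(0,2)$. Put $\sigma:=\sigma_n(H^{\frac12}A)$ and $\rho:=\Lambda_{\min}^{-1/2}\|H^{\frac12}B\|$. Some admissible $\epsilon$ gives $r<1$ if and only if
\begin{equation}\label{crit}
(2-\zeta)\rho<\min\{\zeta,2-\zeta\}\,\sigma .
\end{equation}
In that case,
\[
\E\left[\dist^2(x^k)\right]\le r_*^{\,k}\dist^2(x^0),
\qquad
r_*:=1-\sigma^2+(\delta\sigma+\tau\rho)^2<1 .
\]
\end{theorem}

\begin{proof}
By \eqref{cd}, for every $\epsilon>0$,
\[
r=1-c_{\zeta,\epsilon}\sigma^2+d_{\zeta,\epsilon}\rho^2
=r_*+\tau\delta\left(\epsilon^{\frac12}\sigma-\epsilon^{-\frac12}\rho\right)^2 .
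\]
Since $1-\delta=\min\{\zeta,2-\zeta\}$, condition \eqref{crit} is equivalent to $r_*<1$, and so it is necessary. If it holds, then $\sigma>0$, and $r\to r_*$ as $\epsilon\to\rho/\sigma$ through positive values. Any $\epsilon$ with $r<1$ has $c_{\zeta,\epsilon}>0$ and is therefore admissible. Apply Theorem~\ref{thm:main}, pass to the limit in $\epsilon$, and iterate.
\end{proof}

\section{Examples without full column rank}\label{sec:ex}

We now show that $\sigma_n$ cannot in general be replaced by $\sigma_{\min}$ in Theorem~\ref{thm:main}. In both examples $b=0$, $\zeta=1$, Assumption~\ref{ass} holds, and
\[
\Lambda_{\min}=1,\qquad \sigma_{\min}(H^{\frac12}A)=1,\qquad \|H^{\frac12}B\|=\tfrac12 .
\]
The replacement would thus give the factor $\frac14$.

\begin{example}
Let
\[
A=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}0&1\\0&-1\end{pmatrix},
\]
and let $S$ be either standard basis vector of $\R^2$, each with probability $\frac12$. Then $H=\frac12I$ and $\mathcal{X}^*=\{0\}$. The iteration never changes the second coordinate. Hence $x^0=(0,1)^\top$ gives $\dist(x^k)\ge1$ for all $k$.
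\end{example}

Full row rank does not restore the bound.

\begin{example}
Let
\[
A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},
\]
and let $S=I$ with probability one, so that $H=I$. The set $\mathcal{X}^*$ consists of the two rays generated by $(1,2,4)^\top$ and $(1,2,-4)^\top$. From $x^0=(1,4,3)^\top$ we obtain $x^1=(2,\frac32,3)^\top$. Both points are nearest to the first ray, and
\[
\dist^2(x^0)=26-\frac{21^2}{21}=5,
\qquad
\dist^2(x^1)=\frac{61}{4}-\frac{17^2}{21}=\frac{125}{84}>\frac54 .
\]
\end{example}

\section{Conclusion}\label{sec:concl}

The error bound of Chen, Zhang, Han, and Xie for RIM-PS, with its spectral quantities read as in Remark~\ref{rem:conv}, follows from the identity \eqref{key}, Young's inequality, and one average. Condition \eqref{crit} states exactly when this bound is a contraction, and it forces $A$ to have full column rank. For other $A$ and nonzero $B$, the examples show that passing to the smallest nonzero singular value is not enough, so a linear rate would need other hypotheses or other constants.

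\end{document}
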